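# Exact model-reference control of invertible linear systems with unknown relative degree and input gain via sliding mode generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riva, Incremona, Formentin and Ferrara showed that an integral sliding mode can make an unknown, perturbed linear plant reproduce a reference model from the initial time. Their theorem requires relative degree one, a matrix $K$ with $(CB)K>0$, and a peak control amplitude exceeding the disturbance bound times the condition number of $CB$. This paper removes all three requirements. We construct one output-feedback law that depends only on the number of inputs and on its amplitude $\rho$. It enforces exact model matching for every square plant with nonsingular transfer matrix, provided that the plant starts on the ideal trajectory and the total matched disturbance is bounded by a constant smaller than $\rho$. No law can lower this amplitude threshold. The sliding motion tolerates small initial errors, noise, sampling and delays on every finite horizon. The same holds on the infinite horizon if the plant is minimum phase and the accompanying linear controller is stable. The accuracy under small noise and fast sampling is optimal up to a power of an iterated logarithm.

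## 1 Introduction

Direct data-driven methods, such as virtual reference feedback tuning [3], fit a linear controller to a reference model without identifying the plant. Disturbances and tuning errors then separate the actual response from the desired one. Integral sliding mode control (ISMC) [19] cancels such effects from the initial time when they enter through the input channel, but its classical form uses a plant model.

Riva et al. [14] avoid the model by taking the difference between the model output and the plant output as the sliding variable. Their design still needs structural information. The matrix $CB$ must be invertible, and dedicated experiments must locate it well enough to select a gain matrix. One neglected actuator lag destroys this structure, as they observe in their own laboratory experiment. We show that exact matching does not need this information.

### 1.1 From known to unknown plant structure

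Higher-order sliding modes with exact differentiators give exact output tracking when the relative degree is known [7], and they have an integral version [8]. Multivariable plants with known, nonuniform relative degrees are treated in [11], using prior information on the high-frequency gain.

Unknown control directions have been handled by periodic switching functions [5], by switching among gain matrices [1], and by monitoring functions [12, 13]. The last two works are the closest exact-tracking results. They concern, respectively, single-input plants of known relative degree and multivariable plants of relative degree one. Exactness is reached after a transient in which wrong directions are discarded. Unit vector gains for uncertain input matrices can also be designed by linear matrix inequalities [4].

Adaptive control can dispense with the relative degree if the objective is weaker. A search through a dense set of controllers gives asymptotic stabilization [9]. Miller and Davison [10] obtain any prescribed positive accuracy for single-input minimum-phase plants, with no prescribed input bound. Funnel control [2, 16] and the recent dither-based scheme [20] also guarantee a positive tolerance, and they use the relative degree. We know of no earlier law that keeps the error identically zero when both the relative degree and the input gain are unknown.

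Several of our ingredients come from this literature: the search over candidates [9, 10, 13], the assignment of control directions to bands of the error [5], and shrinking funnels [2]. We also use delayed differences in place of derivatives [6], a hierarchy among channels [18], and a classical normal form [15].

### 1.2 Main contributions of the paper

The main result, Theorem 7, improves the sliding mode theorem [14, Theorem 7] by means of a different discontinuous law. Both theorems assume that the plant starts on the ideal trajectory. In the table, $d$ is the matched disturbance and $d_0$ is the residual of the linear controller, with bounds $\bar d$ and $\bar d_0$.

| | [14, Theorem 7] | Theorem 7 below |
|---|---|---|
| Square plants covered | $\det CB\neq0$ | $\det P(s)\not\equiv0$ |
| Structural information used | $K$ with $(CB)K>0$ | none |
| Peak amplitude must exceed | at least $\operatorname{cond}(CB)(\bar d+\bar d_0)$ | $\operatorname{ess\,sup}\lVert d+d_0\rVert$ |

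The plant may have any order and need not have a vector relative degree.

Theorem 6 shows that the motion survives implementation. Let $\nu_1$ be the lowest relative degree among the entries of $P(s)$. Small noise of size $\bar\eta$ and a small sampling period $\tau$ cause an error of at most $\Delta(\log\log(1/\Delta))^c$, where $\Delta=\bar\eta+\tau^{\nu_1}$. The effect of a small initial error on the output decays exponentially. These estimates hold on finite horizons, and on $[0,\infty)$ for minimum-phase plants with a stable linear controller. Proposition 8 gives converse statements, including a lower bound of order $\Delta$.

The main difficulty is that a countable list of candidates cannot contain the exact parameters of every plant, yet one candidate must work at all sufficiently small error scales. We overcome it by placing the channels at separated scales, and by proving a bound for unit vector control that is uniform in the channel gains (Lemma 4).

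### 1.3 Outline of the paper

Section 2 formulates the problem. Section 3 defines the law and proves the two theorems. Section 4 discusses necessary conditions and design, Section 5 gives an example, and Section 6 concludes. Appendix A derives the normal form.

## 2 Problem Formulation

### 2.1 Notation

Norms are Euclidean or induced, and $\operatorname{cond}(G)=\|G\|\|G^{-1}\|$. The horizon $J$ is either $[0,T]$ or $[0,\infty)$. Backward differences are
$$\nabla_\delta^l f(t)=\sum_{j=0}^l(-1)^j\binom lj f(t-j\delta).$$
A number $z\in\mathbb C$ is an *invariant zero* of a square system $(A,B,C)$ if $\begin{bmatrix}zI-A&B\\ C&0\end{bmatrix}$ is singular. The system is *minimum phase* if all such $z$ have negative real part.

### 2.2 Nominal dynamics

The plant has state $x\in\mathbb R^n$, input and output $u,y\in\mathbb R^m$, and transfer matrix $P(s)=C(sI-A)^{-1}B$. Both $n$ and $(A,B,C)$ are unknown.

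A reference model $M(s)$, driven by $r$, generates the available signal $y_{\rm o}$. As in [14], we suppose that there is an ideal trajectory
$$\dot x_{\rm o}=Ax_{\rm o}+Bu_0,\qquad y_{\rm o}=Cx_{\rm o}.$$
The controller knows neither $x_{\rm o}$ nor $u_0$.

### 2.3 Perturbed dynamics and problem statement

The actual plant is
$$\dot x=Ax+B(u+d),\qquad y=Cx,\qquad u=\hat u_0+u_1 .$$
Here $\hat u_0$ is the output of any linear controller $\hat{\mathcal R}_0=(\hat A_0,\hat B_0,\hat C_0,\hat D_0)$, for instance one tuned from data. The component $u_1$ is to be designed. The sliding variable is $\sigma=y_{\rm o}-y$, and its measured value is $\tilde\sigma$. The linear controller receives $r-y_{\rm o}+\tilde\sigma$, which equals $r-y$ when the measurement is exact.

Let $d_0$ be the value of $\hat u_0-u_0$ obtained for $\tilde\sigma\equiv0$. This is the residual disturbance of [14] along the sliding motion, and it does not depend on $u_1$. The state error $\tilde x=x_{\rm o}-x$ satisfies
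$$\dot{\tilde x}=A\tilde x-Bv,\qquad \sigma=C\tilde x,\qquad v=u_1+w,\qquad w=d+d_0+\hat{\mathcal R}_0\tilde\sigma, \tag{1}$$
where $\hat{\mathcal R}_0\tilde\sigma$ denotes the zero-state response.

**Problem 1.** Given only $m$ and $\rho>0$, find a causal feedback from $\tilde\sigma$ to $u_1$, with $\|u_1\|\le\rho$, that has the following property. If $\tilde\sigma=\sigma$ and $x(0)=x_{\rm o}(0)$, then the closed loop has a solution, and every solution satisfies $y\equiv y_{\rm o}$ and $x\equiv x_{\rm o}$ on $J$.

We use three assumptions.

- $\mathcal A_1$: $d+d_0$ is measurable, and $\|d+d_0\|\le\bar w$ a.e. on $J$ for some constant $\bar w<\rho$.
- $\mathcal A_2$: $\det P(s)\not\equiv0$.
- $\mathcal A_3$: the plant is minimum phase and $\hat A_0$ is Hurwitz.

Assumption $\mathcal A_3$ is needed only for robustness on the infinite horizon.

**Remark 1 (Feasibility of the reference).** The existence of $u_0$ and assumption $\mathcal A_1$ require $y_{\rm o}$ to be a signal that the plant can follow with the available input. Under $\mathcal A_2$ and with zero initial states, $u_0$ exists if $P^{-1}M$ is proper. It also exists, for any proper $M$, if $r$ is smooth and vanishes near $t=0$. ▽

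### 2.4 Data-driven integral sliding mode control

The law of [14] is $u_1=\rho K\sigma/\|\sigma\|$. Let $\underline\lambda>0$ be the least eigenvalue of the symmetric part of $(CB)K$. The sufficient condition of [14, Theorem 7] is
$$\rho>\|CB\|(\bar d+\bar d_0)/\underline\lambda .$$
Since $\underline\lambda\le\|K\|/\|(CB)^{-1}\|$, this condition forces the peak amplitude $\rho\|K\|$ above $\operatorname{cond}(CB)(\bar d+\bar d_0)$. If $CB$ is singular, no admissible $K$ exists.

## 3 The Proposed Model-Reference ISMC

### 3.1 Control law

*Funnels.* Put
$$\varepsilon(\lambda)=(\log\lambda)^{-\lambda}\quad(\lambda\ge3),\qquad \varepsilon(\lambda)=+\infty\quad(\lambda<3).$$
The derivative of $-\log\varepsilon$ is $\log\log\lambda+1/\log\lambda$. Hence, for each fixed real $a$,
$$\varepsilon(\lambda+a)=(1+o(1))\,\varepsilon(\lambda)(\log\lambda)^{-a}\qquad(\lambda\to\infty). \tag{2}$$
The curves $t\mapsto\varepsilon(k+t)$, $k\in\mathbb Z$, bound nested funnels that accumulate at zero. The innermost funnel that the measurement has never left has index
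$$\hat k(t)=\sup\{k\in\mathbb Z:\ \|\tilde\sigma(t')\|\le\varepsilon(k+t')\ \text{ for all }t'\in[0,t]\}. \tag{3}$$
This index is nonincreasing. It equals $+\infty$ exactly when $\tilde\sigma$ vanishes on $[0,t]$.

*Candidates.* A candidate $(\Pi,\nu,K)$ consists of an $m\times m$ permutation matrix $\Pi$, integers $1\le\nu_1\le\dots\le\nu_m$, and a matrix $K$ from a fixed countable dense subset of the orthogonal group. Fix an enumeration of the candidates by $j=0,1,\dots$. Assign candidate $j$ to all integers
$$k\equiv2^j\pmod{2^{j+1}},$$
and assign candidate $0$ also to $k=0$. Each integer receives exactly one candidate, and each candidate recurs periodically.

*Feedback.* Suppose that $\lambda=\hat k(t)+t$ lies in $[3,\infty)$, and take the candidate assigned to $\hat k(t)$. Define
$$b_i=\varepsilon(\lambda)(\log\lambda)^{(i-1-m)/m}\quad(1\le i\le m+1),\qquad \delta_i=b_i^{1/\nu_i},\quad \kappa_i=(\log\lambda)^{-1/(m\nu_i)}\quad(1\le i\le m). \tag{4}$$
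With $\tilde\sigma=0$ at negative times, define $S(t)\in\mathbb R^m$ by
$$S_i(t)=\frac1{b_i}\sum_{l=0}^{\nu_i-1}\binom{\nu_i-1}{l}\kappa_i^{\nu_i-1-l}\,\nabla_{\delta_i}^l(\Pi\tilde\sigma)_i(t). \tag{5}$$
The control law is
$$\mathcal U(t)=\begin{cases}\{\rho K S(t)/\|S(t)\|\}&\text{if }3\le\lambda<\infty\text{ and }S(t)\ne0,\\ \{u\in\mathbb R^m:\|u\|\le\rho\}&\text{otherwise.}\end{cases} \tag{6}$$

*Solutions.* An *implementation with tolerances* $(\bar\eta,\tau)$ is described by
$$\tilde\sigma(t)=\sigma(\alpha(t))+\eta(t),\qquad u_1(t)\in\mathcal U(\omega(t))\ \text{ a.e.} \tag{7}$$
Here $\eta,\alpha,\omega$ are measurable, $\|\eta(t)\|\le\bar\eta$, and $\alpha(t),\omega(t)\in[\max\{0,t-\tau\},t]$. A *solution* consists of a locally absolutely continuous $\tilde x$ and a measurable $u_1$ satisfying (1) and (7). The *ideal implementation* has $\bar\eta=\tau=0$.

For sample-and-hold, $\alpha(t)=\omega(t)$ is the last sampling instant. Solutions are then constructed step by step, for example with $u_1=0$ in the second case of (6).

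**Remark 2 (Meaning of the set-valued law).** As in Filippov's convention for unit vector control, the whole ball is allowed on the sliding set. The existence of the solution $\sigma\equiv0$ is therefore easy. What requires proof is that no other solution exists, and that sampled and noisy solutions converge to it. ▽

### 3.2 Structure of the error dynamics

The first lemma is a version of the special coordinate basis of [15]. It is proved in Appendix A.

**Lemma 1.** *Under $\mathcal A_2$ there exist a permutation matrix $\Pi$, integers $1\le\nu_1\le\dots\le\nu_m$, a unit lower triangular matrix $\Gamma$, an orthogonal matrix $Q$, numbers $g_i>0$, and constant rows $F_{i,l},a_{i,l},f_i$ with the following property. Along (1), the variables $\xi_{i,l}=F_{i,l}\tilde x$, $0\le l<\nu_i$, satisfy*
$$\begin{aligned}\xi_{i,0}&=(\Gamma\Pi\sigma)_i,\\ \dot\xi_{i,l}&=\xi_{i,l+1}+a_{i,l}\sigma\qquad(l\le\nu_i-2),\\ \dot\xi_{i,\nu_i-1}&=f_i\tilde x-g_i(Qv)_i .\end{aligned}\tag{8}$$
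*Moreover, $\nu_1=\min\{l\ge1:CA^{l-1}B\ne0\}$.*

From now on, $\Pi$ and $\nu$ refer to the plant, and $\xi=F\tilde x$ collects all the $\xi_{i,l}$. The next two lemmas bound $\xi$ in terms of $\sigma$, and $\tilde x$ in terms of $\xi$.

**Lemma 2.** *Let $\mathcal A_2$ hold. Suppose that $\|\tilde x\|\le1$, $\|v\|\le2\rho$ and $\|\sigma\|\le\bar\sigma$ on $[t-D,t]$, where $0<D\le1$. Then, with $c$ depending only on the plant and $\rho$,*
$$\Big|\xi_{i,0}(t')-\sum_{l<\nu_i}\xi_{i,l}(t)\frac{(t'-t)^l}{l!}\Big|\le c(D^{\nu_i}+\bar\sigma D)\qquad\text{for }t'\in[t-D,t],\tag{9}$$
$$|\xi_{i,l}(t)|\le cD^{-l}(D^{\nu_i}+\bar\sigma),\tag{10}$$
$$\|\dot\sigma\|\le cD^{-1}(D^{\nu_1}+\bar\sigma)\qquad\text{a.e. on }[t-D,t].\tag{11}$$

*Proof.* Integrate the chain (8) backward from $t$. The right-hand side of its last equation is bounded and contributes $O(D^{\nu_i})$. Each term $a_{i,l}\sigma$ contributes $O(\bar\sigma D)$. This gives (9).

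The polynomial in (9) is therefore $O(D^{\nu_i}+\bar\sigma)$ on $[t-D,t]$. Rescaling this interval to unit length and using the equivalence of norms on polynomials of degree less than $\nu_i$ gives (10).

Finally, $\sigma^{(\nu_1)}=CA^{\nu_1}\tilde x-CA^{\nu_1-1}Bv$ is bounded. Thus $\sigma$ is a polynomial of degree less than $\nu_1$ plus a remainder of size $O(D^{\nu_1})$, whose derivative is $O(D^{\nu_1-1})$. The same norm equivalence gives (11). ∎

**Lemma 3.** *Let $\mathcal A_2$ hold, and let $J$ be compact or the plant be minimum phase. There is a constant $c$ such that, for every locally integrable $v$,*
$$\|\tilde x(t)\|\le c\Big(\|\tilde x(0)\|+\sup_{[0,t]}\|\xi\|\Big),\qquad t\in J .$$
*For a minimum-phase plant, $c$ is independent of $J$, and $\xi(t)\to0$ implies $\tilde x(t)\to0$.*

*Proof.* Let $F_*$ have rows $F_{i,\nu_i-1}$, and put $\xi_*=F_*\tilde x$. By (8), $G=F_*B=\operatorname{diag}(g_i)Q$, which is invertible. The matrix $\Theta=I-BG^{-1}F_*$ satisfies $\Theta B=0$. For any matrix $Y$, the vector $p=\Theta\tilde x=\tilde x-BG^{-1}\xi_*$ therefore obeys
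$$\dot p=(\Theta A+YF)(p+BG^{-1}\xi_*)-Y\xi .$$
For compact $J$, take $Y=0$ and use variation of constants.

For a minimum-phase plant, it suffices to make $\Theta A+YF$ Hurwitz. Suppose that $\Theta Ax=zx$ and $Fx=0$, with $x\ne0$. Then $Cx=0$ and $(zI-A)x+BG^{-1}F_*Ax=0$. Hence $z$ is an invariant zero and $\operatorname{Re}z<0$. The pair $(F,\Theta A)$ is thus detectable, and the required $Y$ exists. ∎

The following lemma is the reason why no condition number appears in our amplitude threshold. Its uniformity in the weights is analogous to that of Stewart's bound for scaled projections [17].

**Lemma 4.** *Let $0<\theta<1$ and $a>0$. Let $\Lambda_1,\dots,\Lambda_m$ be positive $C^1$ functions on $[t_1,t_2]$ such that, for $i<j$, the ratio $\Lambda_j/\Lambda_i$ is nonincreasing and at most one. Let $\zeta$ be absolutely continuous, with $\|\zeta(t_1)\|\le a$. Suppose that, at almost every time at which $\|\zeta\|>a$,*
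$$\dot\zeta_i=\Lambda_i\Big(-\frac{\zeta_i}{\|\zeta\|}+p_i\Big)\quad(1\le i\le m),\qquad\|p\|\le\theta .$$
*Then $\|\zeta\|\le a\,(2/(1-\theta^2))^{m/2}$ on $[t_1,t_2]$.*

*Proof.* Split $\zeta=(\zeta_{\le j},\zeta_{>j})$, and put $V_j=\sum_{i\le j}(\Lambda_j/\Lambda_i)\zeta_i^2$. Then $\zeta_j^2\le V_j\le\|\zeta_{\le j}\|^2$. Where $\|\zeta\|>a$, we have
$$\dot V_j\le2\Lambda_j\|\zeta_{\le j}\|\Big(\theta-\frac{\|\zeta_{\le j}\|}{\|\zeta\|}\Big).$$
Suppose that $\|\zeta_{>j}\|\le a_j$ on $[t_1,t_2]$, with $a_j\ge a$. This holds for $j=m$ with $a_m=a$.

Whenever $V_j>a_j^2/(1-\theta^2)$, we have $\|\zeta\|>a$ and $(1-\theta^2)\|\zeta_{\le j}\|^2\ge\theta^2\|\zeta_{>j}\|^2$. The latter inequality says that $\|\zeta_{\le j}\|\ge\theta\|\zeta\|$, so $\dot V_j\le0$. Since $V_j(t_1)\le a^2$, it follows that $\zeta_j^2\le a_j^2/(1-\theta^2)$ throughout.

We may thus take $a_{j-1}^2=2a_j^2/(1-\theta^2)$. Downward induction to $j=0$ completes the proof. ∎

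### 3.3 Stability of the closed-loop system

For the analysis, extend each solution to $[-1,0)$ by $\tilde x(t)=e^{At}\tilde x(0)$, $\sigma=C\tilde x$ and $v=0$. The measurement $\tilde\sigma$ remains zero there.

We first show that one candidate makes all of its sufficiently narrow funnels impassable, as long as they are wide compared with the implementation errors.

**Proposition 5.** *Let $\mathcal A_2$ hold and $0\le w_1<\rho$. There exist $j_*\ge0$, $\gamma\in(0,1]$ and $\lambda_0\ge16$, depending only on the plant, $\rho$ and $w_1$, with the following property. Consider a solution, an integer $k\equiv2^{j_*}\pmod{2^{j_*+1}}$, and times $t_a\le t_b$ in $J$ such that:*

1. *$k+t_a\ge\lambda_0$ and $\bar\eta+\tau^{\nu_1}\le\varepsilon(k+t_b+\nu_1)$;*
2. *$\|\tilde x\|\le\gamma$ on $[-1,t_b]$, and $\|w\|\le w_1$ a.e. on $[0,t_b]$;*
3. *$\hat k(t)>k$ for $0\le t<t_a$, and $\|\sigma(t)\|\le\varepsilon(k+1+t)$ on $[t_a-1,t_a]$.*

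*Then $\hat k(t)\ge k$ and $\|\sigma(t)\|\le\varepsilon(k+t)$ on $[t_a,t_b]$.*

*Proof.* Put $\mu=(\rho-w_1)/(4\rho)$. Let $j_*$ be the number of a candidate that has the $\Pi$ and $\nu$ of Lemma 1 and satisfies $\|QK-I\|\le\mu$. Evaluate (4) for this candidate at $\lambda=k+t$, and write
$$E=\varepsilon(\lambda),\qquad L=\log\lambda,\qquad h_i=\delta_i/\kappa_i=b_{i+1}^{1/\nu_i}.$$
Then $E/L=b_1<\dots<b_{m+1}=E<1$ and $\delta_1\le\dots\le\delta_m$.

Constants in $O(\cdot)$ depend only on the plant, $\rho$ and $w_1$. In particular, they do not depend on $\gamma$ or $\lambda_0$. The symbol $o(\cdot)$ refers to $\lambda_0\to\infty$, uniformly for $t\ge t_a-1$. We fix $\gamma$ in Step 3 and choose $\lambda_0$ last.

The logarithmic derivatives of $E,b_i,\delta_i,\kappa_i,h_i$ are $O(\log L)$. Every positive power of $E$, multiplied by any power of $L$, is $o(1)$. These functions therefore change by a factor $1+o(1)$ over windows of length $O(E^{1/\nu_m})$, which we use whenever Lemma 2 is applied. Condition 1 and (2) give, for $t\le t_b$,
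$$\bar\eta=O(b_1),\qquad\tau=O(E^{1/\nu_1}/L)=O(\delta_1).\tag{12}$$

*Step 1: the error is small when the candidate takes over.* By condition 3 and (2), $\|\sigma\|=O(b_1)<E/2$ on $[t_a-1,t_a]$. Let $t_c$ be the largest time in $[t_a,t_b]$ such that $\|\sigma\|\le E/2$ on $[t_a,t_c]$.

Apply (11) with $D=E^{1/\nu_1}\ge\tau$. For $t\in[t_a-\frac12,t_c]$ and $t'\in[t-\tau,t]$, it gives
$$\|\sigma(t)-\sigma(t')\|=O(\tau E^{1-1/\nu_1})=O(b_1).\tag{13}$$
Consequently,
$$\tilde\sigma-\sigma=O(b_1)\qquad\text{on }[t_a-\tfrac12,t_c].\tag{14}$$
At negative times, (14) follows from condition 3 instead. Hence $\|\tilde\sigma\|\le E$ on $[t_a,t_c]$, and with condition 3 we obtain $\hat k\ge k$ there. It remains to prove that $\|\sigma\|=o(E)$ on $[t_a,t_c]$, since continuity then forces $t_c=t_b$.

Let $t_0=\inf\{t\in[t_a,t_c]:\hat k(t)=k\}$, with $t_0=t_c$ if this set is empty. Put $t_1=\min\{t_0+\tau,t_c\}$. On $[t_a,t_0)$ we have $\|\tilde\sigma(t)\|\le\varepsilon(k+1+t)=O(b_1)$. By (13), (14) and continuity of $\sigma$,
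$$\sigma=O(b_1)\qquad\text{on }[t_a-1,t_1].\tag{15}$$
If $t_1=t_c$, we are done. Otherwise, monotonicity of $\hat k$ gives $\hat k=k$ on $(t_0,t_c]$. For $t\in(t_1,t_c]$ we have $\omega(t)>t_0$, so the applied input is computed with candidate $j_*$.

*Step 2: the filter approximates a linear function of the state.* Define
$$X_{i,l}=\frac{\xi_{i,l}}{h_i^{\nu_i-l}},\qquad\zeta_i=\frac1{\kappa_i}\sum_{l=0}^{\nu_i-1}\binom{\nu_i-1}{l}X_{i,l}.\tag{16}$$
By (15) and (10) with $D=\delta_i$, we have $\xi_{i,l}=O(\delta_i^{\nu_i-l})$ on $[t_0,t_1]$. Hence
$$X_{i,l}=O(\kappa_i)=o(1),\qquad\zeta=O(1)\qquad\text{on }[t_0,t_1].\tag{17}$$
Let $t_2$ be the largest time in $[t_1,t_c]$ such that $\|X\|\le\gamma$ on $[t_0,t_2]$. Together with (15), this gives $|\xi_{j,0}|\le b_{j+1}$ on $[t_a-1,t_2]$.

The matrix $\Gamma^{-1}$ is unit lower triangular, and $b_{j+1}\le b_i$ for $j<i$. Thus (8) and (14) imply
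$$(\Pi\tilde\sigma)_i=\xi_{i,0}+O(b_i)\qquad\text{on }[t_a-\tfrac12,t_2].$$
This estimate is why the candidate need not know $\Gamma$.

Fix $t\in(t_0,t_2]$ and apply (9) with $D=\nu_i\delta_i$. Its remainder is $O(b_i+E\delta_i)=O(b_i)$. Replacing $(\Pi\tilde\sigma)_i$ in (5) by the polynomial in (9) therefore changes $S_i(t)$ by $O(1)$.

The $l$-th difference of this polynomial at $t$ equals $\delta_i^l\xi_{i,l}$ plus a fixed linear combination of the terms $\delta_i^{l'}\xi_{i,l'}$ with $l<l'<\nu_i$. Moreover,
$$b_i^{-1}\kappa_i^{\nu_i-1-l}\delta_i^{l'}\xi_{i,l'}=\kappa_i^{l'-l-1}X_{i,l'} .$$
The terms with $l'=l$ add up to $\zeta_i$, and those with $l'>l$ are $O(1)$. Therefore
$$S=\zeta+O(1)\qquad\text{on }(t_0,t_2].\tag{18}$$

*Step 3: the vector $\zeta$ remains bounded.* Differentiate (16) on $[t_0,t_2]$. We have $h_i^{l+1-\nu_i}E\le h_iL$ and $\dot h_i=O(h_i\log L)$. Hence (8) gives
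$$\begin{aligned}h_i\dot X_{i,l}&=X_{i,l+1}+O(h_iL)\qquad(l\le\nu_i-2),\\ h_i\dot X_{i,\nu_i-1}&=f_i\tilde x-g_i(Qv)_i+O(h_iL).\end{aligned}\tag{19}$$
Since $h_iL=o(1)$, $h_i\dot\kappa_i/\kappa_i=o(1)$, and $\|X\|,\|\tilde x\|\le\gamma$, it follows that
$$\delta_i\dot\zeta_i=-g_i(Qv)_i+O(\gamma)+o(1).\tag{20}$$
In particular, $\dot\zeta=O(1/\delta_1)$. By (12), $\zeta(\omega(t))-\zeta(t)=O(1)$ for $t\in(t_1,t_2]$. In view of (17) and (18), there is a constant $c_0>0$, independent of $\gamma$ and $\lambda_0$, such that
$$\|\zeta(t_1)\|\le c_0,\qquad\|S(\omega(t))-\zeta(t)\|\le c_0\quad\text{on }(t_1,t_2].$$

Put $a=2c_0/\mu$. If $\|\zeta(t)\|>a$, then $S(\omega(t))\ne0$, and the unit vectors along $S(\omega(t))$ and $\zeta(t)$ differ by at most $2c_0/a=\mu$. At almost all such times,
$$\Big\|\frac{Qv}{\rho}-\frac{\zeta}{\|\zeta\|}\Big\|\le\|QK-I\|+\mu+\frac{w_1}\rho\le1-2\mu .$$
Now fix $\gamma$ so small, and take $\lambda_0$ so large, that the remainders in (20), divided by $\rho g_i$, form a vector of norm at most $\mu$. Then $\zeta$ obeys the equation of Lemma 4, with $\theta=1-\mu$ and $\Lambda_i=\rho g_i/\delta_i$. For $i<j$,
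$$\frac{\Lambda_j}{\Lambda_i}=\frac{g_j}{g_i}\,L^{-(j-i)/(m\nu_i)}\,b_j^{1/\nu_i-1/\nu_j},$$
which is nonincreasing and $o(1)$. Lemma 4 yields $\zeta=O(1)$ on $[t_1,t_2]$.

*Step 4: closing the estimates.* If $\nu_i=1$, then $X_{i,0}=\kappa_i\zeta_i=o(1)$. If $\nu_i\ge2$, substitute
$$X_{i,\nu_i-1}=\kappa_i\zeta_i-\sum_{l\le\nu_i-2}\binom{\nu_i-1}{l}X_{i,l}$$
into the first line of (19). In the time variable $\int dt/h_i$, the result is a time-invariant linear system with Hurwitz characteristic polynomial $(s+1)^{\nu_i-1}$. Its input is uniformly $o(1)$, and so is its initial state, by (17).

Hence $X=o(1)$ on $[t_1,t_2]$. For large $\lambda_0$ this gives $\|X\|<\gamma$, so $t_2=t_c$. Finally, $\xi_{i,0}=b_{i+1}X_{i,0}=o(E)$ for every $i$, and thus $\sigma=o(E)$. ∎

Passing from one such funnel to the next gives the stability theorem.

**Theorem 6.** *Let $\mathcal A_1$ and $\mathcal A_2$ hold. Suppose that $J$ is compact or that $\mathcal A_3$ holds. There exist positive constants $c,c',\bar\Delta$, depending only on the plant, $\hat{\mathcal R}_0$, $\rho$, $\bar w$ and $J$, with the following property. Put*
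$$\varphi(\Delta)=\Delta\,(\log\log(1/\Delta))^c,\qquad\varphi(0)=0 .$$
*If $\Delta_0=\|\tilde x(0)\|\le\bar\Delta$ and $\Delta=\bar\eta+\tau^{\nu_1}\le\bar\Delta$, then every solution of (1), (7) satisfies, for all $t\in J$,*
$$\|y(t)-y_{\rm o}(t)\|\le e^{-t}\varphi(\Delta_0)+\varphi(\Delta),\tag{21}$$
$$\|x(t)-x_{\rm o}(t)\|\le c'\big(\varphi(\Delta_0)+\varphi(\Delta)\big)^{1/\nu_m}.\tag{22}$$
*Under $\mathcal A_3$, the constants are independent of $J$. If, in addition, $J=[0,\infty)$ and $\Delta=0$, then $x(t)-x_{\rm o}(t)\to0$.*

*Proof.* The argument uses $\Delta_0$ and $\Delta$ only as upper bounds. We may therefore assume that both are positive, and obtain the other cases of (21) and (22) by passing to the limit.

Apply Proposition 5 with $w_1=(\bar w+\rho)/2$, and put $N=2^{j_*+1}$. Since $J$ is compact or $\hat A_0$ is Hurwitz, there is a constant $c_1$ such that $\|(\hat{\mathcal R}_0\tilde\sigma)(t)\|\le c_1\sup_{[0,t]}\|\tilde\sigma\|$ on $J$. Choose $\gamma_1\in(0,\gamma]$ with $c_1(\|C\|+1)\gamma_1\le w_1-\bar w$. Choose $c_2\ge1$, depending only on the plant, with $\|\tilde x\|,\|\sigma\|\le c_2\Delta_0$ on $[-1,0]$. For small $\bar\Delta$ we have $\bar\eta\le\gamma_1$ and $c_2\Delta_0<\gamma_1$. Condition 2 of Proposition 5 then holds for every $t_b$ in
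$$J_1=\{t\in J:\ \|\tilde x\|\le\gamma_1\text{ on }[0,t]\}.$$

Define $\lambda_\circ$ and $\lambda_*$ by
$$\varepsilon(\lambda_\circ+1)=c_2\Delta_0,\qquad\varepsilon(\lambda_*+\nu_1)=\Delta .$$
Both exceed $\lambda_0+N$ when $\bar\Delta$ is small. Let $k_0$ be the largest integer that is congruent to $2^{j_*}$ modulo $N$ and does not exceed $\min\{\lambda_\circ,\lambda_*\}$. For $p\ge0$, set
$$k_p=k_0-pN,\qquad T_0=0,\qquad T_{p+1}=\lambda_*-k_p .$$
We claim that
$$\hat k(t)\ge k_p,\qquad\|\sigma(t)\|\le\varepsilon(k_p+t)\qquad\text{on }[T_p,T_{p+1}]\cap J_1 .$$

Apply Proposition 5 inductively, with $k=k_p$ and $t_a=T_p$. Condition 1 holds because $k_0\ge\lambda_0$, $k_p+T_p=\lambda_*-N$ for $p\ge1$, and $k_p+T_{p+1}=\lambda_*$. For $p=0$, condition 3 follows from $c_2\Delta_0\le\varepsilon(k_0+1)$. For $p\ge1$, the preceding steps give $\hat k\ge k_{p-1}>k_p$ on $[0,T_p]$. They also give $\|\sigma(t)\|\le\varepsilon(k_{p-1}+t)\le\varepsilon(k_p+1+t)$ on $[-1,T_p]$. This proves the claim.

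For $\lambda\ge16$ and $t\ge0$, we have $\varepsilon(\lambda+t)\le e^{-t}\varepsilon(\lambda)$ and $\lambda\le\log(1/\varepsilon(\lambda))$. Since $k_0>\min\{\lambda_\circ,\lambda_*\}-N$, the claim and (2) give, on $J_1$,
$$\begin{aligned}\|\sigma(t)\|&\le e^{-t}\varepsilon(\lambda_\circ-N)+\varepsilon(\lambda_*-N)\\&\le2c_2e^{-t}\Delta_0\big(\log\log\tfrac1{\Delta_0}\big)^{N+1}+2\Delta\big(\log\log\tfrac1\Delta\big)^{N+\nu_1}.\end{aligned}$$
For small $\bar\Delta$, this proves (21) on $J_1$ with $c=N+\nu_1+1$.

Put $\Phi=\varphi(\Delta_0)+\varphi(\Delta)$. For small $\bar\Delta$ we have $c_2\Delta_0\le\Phi\le1$, so $\|\sigma\|\le\Phi$ on $[-1,0]\cup J_1$. Inequality (10) with $D=\Phi^{1/\nu_i}$ gives $\xi=O(\Phi^{1/\nu_m})$ on $J_1$. Lemma 3 then gives (22) on $J_1$. Its right-hand side is less than $\gamma_1$ for small $\bar\Delta$, so $J_1=J$ by continuity.

The horizon enters only through $c_1$ and Lemma 3, and both are uniform under $\mathcal A_3$. In that case, if $J=[0,\infty)$ and $\Delta=0$, then $\sigma\to0$ by (21). Hence $\xi\to0$ by (10), and $\tilde x\to0$ by Lemma 3. ∎

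### 3.4 Enforcement of the sliding mode

We can now solve Problem 1.

**Theorem 7.** *Let $\mathcal A_1$ and $\mathcal A_2$ hold on a finite or infinite horizon $J$, and let $x(0)=x_{\rm o}(0)$. Under the ideal implementation of (3)–(6), the closed loop has exactly one solution. It satisfies*
$$y\equiv y_{\rm o},\qquad x\equiv x_{\rm o},\qquad u_1=-d-d_0\ \text{ a.e. on }J .$$
*In particular, any $\rho>\bar d+\bar d_0$ suffices.*

*Proof.* If $\tilde x\equiv0$, then $\hat k\equiv\infty$ and $\mathcal U(t)$ is the ball of radius $\rho$. By $\mathcal A_1$, the pair $\tilde x=0$, $u_1=-d-d_0$ is therefore a solution.

Conversely, take any solution and apply Theorem 6, with $\Delta_0=\Delta=0$, on each compact interval $[0,T]\subset J$. This gives $\tilde x\equiv0$, and hence $Bv=0$ a.e. By $\mathcal A_2$, the matrix $B$ has full column rank. Thus $v=0$ a.e., which means $u_1=-d-d_0$. ∎

## 4 Limits and Design Practices

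### 4.1 Necessary conditions

By an *output feedback* we mean any causal, possibly set-valued rule that selects $u_1$ from $r$ and the past of $\tilde\sigma$, and for which closed-loop solutions exist. The rule may be designed with full knowledge of the plant.

**Proposition 8.** *Let $\bar w>0$. In (b)–(d), the disturbance ranges over all signals with $\|d+d_0\|\le\bar w$.*

*(a) Under $\mathcal A_2$, exact matching as in Problem 1 is impossible if $\|d+d_0\|>\rho$ on a subset of $J$ of positive measure.*

*(b) If $\operatorname{rank}B=m$ and $\mathcal A_2$ fails, no output feedback achieves exact matching for all disturbances.*

*(c) Let $\mathcal A_2$ hold and let $z$ be an invariant zero. If $\operatorname{Re}z>0$, no output feedback satisfies (22) on all horizons $[0,T]$ with constants independent of $T$. If $\operatorname{Re}z=0$, none satisfies both (22) and the convergence statement of Theorem 6 on $[0,\infty)$.*

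*(d) Let $\mathcal A_2$ hold, $J=[0,T]$ and $\tilde x(0)=0$. There is $c>0$ such that, for small $\bar\eta$ and $\tau$, every sample-and-hold output feedback with period $\tau$ has worst-case error $\sup_J\|\sigma\|\ge c(\bar\eta+\tau^{\nu_1})$.*

*Proof.* (a) Exact matching gives $Bv=0$, and thus $u_1=-d-d_0$ a.e.

(b) Take a nonzero polynomial vector $p(s)$ with $P(s)p(s)=0$. Let $\psi\ne0$ be a smooth function with compact support in the interior of $J$. Scale $\psi$ so that $d_*=p(d/dt)\psi$ is bounded by $\bar w$. The zero-state output response to $d_*$ vanishes, but the state response does not, because $Bd_*\not\equiv0$. The disturbances $d+d_0=0$ and $d+d_0=d_*$ therefore admit solutions with the same output and input but different states.

(c) Let $(zI-A)x_z+Bu_z=0$ and $Cx_z=0$, with $(x_z,u_z)\ne0$. Since $B$ has full column rank, $x_z\neq0$, and we may assume that $\operatorname{Re}x_z\ne0$. Applying (22) with zero initial error, tolerances and disturbance shows that $u_1=0$ is admissible when $\sigma\equiv0$. For small fixed $a>0$, the signals
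$$\tilde x(t)=a\operatorname{Re}\big(e^{z(t-T)}x_z\big),\qquad(d+d_0)(t)=a\operatorname{Re}\big(e^{z(t-T)}u_z\big),\qquad u_1=0$$
then form a solution on $[0,T]$ with $\sigma\equiv0$. If $\operatorname{Re}z>0$, then $\tilde x(0)\to0$ as $T\to\infty$, while $\tilde x(T)=a\operatorname{Re}x_z$. If $\operatorname{Re}z=0$, the same formulas give a solution on $[0,\infty)$ that does not tend to zero.

(d) For small $\bar\eta$, choose an admissible disturbance whose zero-state output response $\sigma_*$ has supremum norm $\bar\eta$ on $J$. Apply this disturbance with either sign, together with the noise $\mp\sigma_*(\alpha(t))$. Both scenarios admit the same measurement and input, and their errors differ by $2\sigma_*$. One of them has error at least $\bar\eta$.

Next, take zero noise. The input on $[0,\tau)$ does not depend on the disturbance. Two suitable opposite constant disturbances of norm $\bar w$ give values of $\sigma(\tau)$ at distance
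$$(2+o(1))\,\bar w\,\|CA^{\nu_1-1}B\|\,\tau^{\nu_1}/\nu_1!\qquad(\tau\to0).$$
Combining the two lower bounds proves (d). ∎

### 4.2 Design considerations

No experiment is needed to tune (6), and $\rho$ may be set to the available input authority. Data remain useful for tuning $\hat{\mathcal R}_0$, since a smaller $d_0$ leaves more authority for rejecting $d$.

If $\hat{\mathcal R}_0$ contains integrators, it can be fed with $r-y_{\rm o}$ alone. This does not change the sliding motion. The term $\hat{\mathcal R}_0\tilde\sigma$ then disappears from (1), and the proof of Theorem 6 applies with $c_1=0$ and no condition on $\hat A_0$.

The generality has a cost. Theorem 6 is local, as a result covering unstable plants with bounded inputs must be. Its constants depend on the position of a suitable candidate in the enumeration and may be very poor. After an initial mismatch, it gives exponential output convergence rather than finite-time reaching. Where $CB$ is invertible and well identified, the law of [14] is much simpler to implement.

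## 5 An Analytical Example

Consider the two regulated levels of the tank system in [14], and insert a lag in the first pump:
$$A_1\dot y_1=-\beta_1y_1+\beta_2y_2-q_2,\qquad A_2\dot y_2=-\beta_2y_2+p+q_2,\qquad T_{\rm p}\dot p=-p+q_1 .$$
Here $(q_1,q_2)=u+d$, and all parameters are positive and unknown. Then
$$CB=\begin{bmatrix}0&-1/A_1\\0&1/A_2\end{bmatrix}.$$
This matrix is singular and has no zero row. The plant therefore has no vector relative degree, and [14, Theorem 7] does not apply for any $T_{\rm p}>0$.

The linear functions $y_1$, $y_2+(A_1/A_2)y_1$ and $p/A_2$, applied to the error state, give the form (8) with
$$\Pi=I,\qquad\nu=(1,2),\qquad\Gamma=\begin{bmatrix}1&0\\A_1/A_2&1\end{bmatrix},\qquad Q=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$
A suitable candidate has $K$ close to $Q^{-1}$ and uses
$$S_1(t)=\frac{\tilde\sigma_1(t)}{b_1},\qquad S_2(t)=\frac{(1+\kappa_2)\tilde\sigma_2(t)-\tilde\sigma_2(t-\sqrt{b_2})}{b_2}.$$
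It does not involve the unknown ratio $A_1/A_2$. For every feasible reference, Theorem 7 gives exact matching from $x(0)=x_{\rm o}(0)$ whenever $\rho>\bar d+\bar d_0$. This three-state plant has no invariant zeros, so it is also minimum phase.

Without the lag, and with the values $A_1=0.16$ and $A_2=0.09$ of [14], one has $\operatorname{cond}(CB)\approx3.86$. The condition of [14] then asks for a peak amplitude more than $3.8$ times our threshold, whichever $K$ is selected. The same law (6) covers the plant with and without the lag.

## 6 Conclusions

Exact model matching from the initial time does not require knowledge of the order, the relative degree or the input gain. One bounded output-feedback law achieves it for every invertible square linear plant that starts on the ideal trajectory, provided that its amplitude exceeds the bound on the total matched disturbance (Theorem 7). The motion is locally robust with nearly optimal accuracy on finite horizons, and under $\mathcal A_3$ on the infinite horizon (Theorem 6 and Proposition 8). We leave open the boundary case $\rho=\operatorname{ess\,sup}\|d+d_0\|$, and whether the iterated logarithm in (21) can be removed.

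## Appendix A. Proof of Lemma 1

The *order* of a nonzero rational function is the degree of its denominator minus that of its numerator. The zero function has order $+\infty$.

Apply Gaussian elimination to $P(s)$, with row and column permutations. At each step, choose as pivot an entry of least order in the remaining block. By $\mathcal A_2$, every pivot is nonzero. Let $\nu_i$ be the order of the $i$-th pivot. All multipliers are proper, and the entries of the next Schur complement have order at least $\nu_i$. Hence $\nu_1\le\dots\le\nu_m$. The expansion $P(s)=\sum_{l\ge0}CA^lB\,s^{-l-1}$ gives the stated formula for $\nu_1$.

The elimination yields
$$W(s)\Pi P(s)\Pi_c=Z(s)^{-1}U(s),\qquad Z(s)=\operatorname{diag}(s^{\nu_i}).$$
Here $\Pi$ and $\Pi_c$ are permutation matrices, and $W$ is proper and unit lower triangular. The matrix $U$ is proper and upper triangular, with diagonal entries of order zero. Thus $U(\infty)$ is invertible. Gram–Schmidt orthogonalization of the rows gives
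$$U(\infty)\Pi_c^{-1}=\Gamma_0\operatorname{diag}(g_i)Q,$$
with $\Gamma_0$ unit lower triangular, $g_i>0$ and $Q$ orthogonal.

Since the $\nu_i$ are nondecreasing, $W_1=Z^{-1}\Gamma_0^{-1}ZW$ is again proper and unit lower triangular. It satisfies
$$\lim_{s\to\infty}Z(s)W_1(s)\Pi P(s)=\operatorname{diag}(g_i)Q.\tag{23}$$
Put $\Gamma=W_1(\infty)$. Expand the $i$-th row of $W_1(s)\Pi$ at infinity as $\sum_{j\ge0}c_{i,j}s^{-j}$, and define
$$F_{i,l}=\sum_{j=0}^lc_{i,j}CA^{l-j}.$$
The coefficient of $s^{-l-1}$ in the $i$-th row of $W_1\Pi P$ is $F_{i,l}B$. By (23), it vanishes for $l\le\nu_i-2$, and it equals $g_i$ times the $i$-th row of $Q$ for $l=\nu_i-1$.

Furthermore, $F_{i,0}$ is the $i$-th row of $\Gamma\Pi C$, and $F_{i,l}A=F_{i,l+1}-c_{i,l+1}C$. Differentiating $F_{i,l}\tilde x$ along (1) gives (8), with $a_{i,l}=-c_{i,l+1}$ and $f_i=F_{i,\nu_i-1}A$. ∎
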